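# The Price of Adaptive Costs in Online Control of Unknown Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the minimax regret of controlling an unknown linear system with stochastic noise when the convex costs may react to the controller. The rate is known to be $\sqrt T$ if the costs are oblivious or the dynamics are known. We show that it is $T^{2/3}$ when neither holds. More generally, we find the minimax rate under every concave budget on the strength of the reaction. It is $\sqrt T+\rho^{1/3}T^{2/3}$ for a reaction of size $\rho$ per round, and $\sqrt T+\min\{C^{1/2}T^{1/4},T^{2/3}\}$ for a total reaction of size $C$. A single polynomial-time algorithm attains all these rates without knowing the budget or the noise distribution.

## 1 Introduction

Consider a learner who controls the system
$$x_{t+1}=A_\star x_t+B_\star u_t+w_t$$
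for $T$ rounds, where $A_\star,B_\star$ are unknown and $w_t$ is stochastic noise. In each round the learner pays $c_t(x_t,u_t)$ for a convex function $c_t$, which is revealed only after $u_t$ is chosen. Performance is measured by regret against the best stabilizing linear controller in hindsight.

With known dynamics, gradient methods have regret $\tilde O(\sqrt T)$ however the costs are generated (Agarwal et al., 2019). With unknown dynamics, explore-then-commit has regret $\tilde O(T^{2/3})$, also against costs that adapt to the learner (Hazan et al., 2020; Simchowitz et al., 2020). Cassel, Cohen and Koren (2022b) improved this to $\tilde O(\sqrt T)$. Their algorithm explores by holding a random choice fixed for long periods. Its analysis therefore needs an *oblivious* adversary, whose costs depend neither on the learner's choices nor on the noise. It also needs to sample from the noise distribution.

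Obliviousness is a strong assumption in control, because a controller's choices are visible in the state of the plant. An electricity price, for example, depends on the weather that disturbs the plant, and to some degree on the plant's own past consumption. In online convex optimization, adaptivity does not affect the regret rate. We ask whether it does so when the dynamics must be learned, and by how much.

We give a tight answer. Let the *influence* $\rho_t$ be the distance from $c_t$ to a reference cost that does not depend on the learner's random choices. The reference costs are otherwise arbitrary, may depend on the noise, and are never observed. If any $m$ rounds have total influence at most $\Phi(m)$, then the minimax regret is, up to logarithmic factors,
$$\Psi_T(\Phi)=\min_{m\in[T],\ 0<a\le1}\Big\{\frac{T}{a\sqrt m}+a\,\Phi(m)\Big\}.\tag{1}$$
Here $m$ and $a$ are the duration and the amplitude of exploration. The main cases are these.

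| Adversary | $\Phi(m)$ | Minimax regret |
|---|---|---|
| Oblivious, or dependent on the noise | $0$ | $\sqrt T$ |
| Influence $\rho\le 1$ per round | $\rho m$ | $\sqrt T+\rho^{1/3}T^{2/3}$ |
| Total influence $C$ | $\min\{m,C\}$ | $\sqrt T+\min\{C^{1/2}T^{1/4},T^{2/3}\}$ |
| Fully adaptive | $m$ | $T^{2/3}$ |

The first row recovers the rate of Cassel et al. (2022b), and extends it to noise-dependent costs and to martingale noise of unknown law. The last row shows that some restriction on the adversary is necessary for their theorem, and that explore-then-commit is optimal without one. One efficient algorithm attains every row. We also show that randomization is necessary: deterministic learners suffer regret $\tilde\Omega(T^{2/3})$ already in the first row.

**Techniques.** Our algorithm explores and then commits, but its exploration phase earns *negative* regret. It follows an optimistic rule whose bonus is inflated far beyond the confidence width. Against each policy, this earns in advance all that model error can cost over the remaining rounds. The algorithm then commits to deterministic gradient descent on pessimistic costs, which adaptivity cannot harm.

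The optimistic rule must switch rarely, even though the adversary sees its random choices. We show that following the leader under random-walk perturbations makes $\tilde O(\sqrt m+C)$ switches in $m$ rounds with total influence $C$. The switch count is observable, which lets us adapt to $\Phi$.

The lower bound uses one fixed convex cost plus a linear price proportional to the previous control. The price charges the learner for the same quantity that measures its information about $B_\star$.

**Related work.** Regret $\tilde O(\sqrt T)$ with unknown dynamics was obtained for fixed quadratic costs by Abbasi-Yadkori and Szepesvári (2011), Cohen et al. (2019) and Mania et al. (2019). It was extended to fixed convex costs by Plevrakis and Hazan (2020), and to i.i.d. convex costs by Cassel et al. (2022a). The closest work is Cassel et al. (2022b). From it we take the decomposition of a nonconvex optimistic loss into convex pieces, which goes back to Dani et al. (2008). For known dynamics, Xu (2026) proves upper bounds against adaptive environments and matching lower bounds with oblivious ones. Our results show that this equivalence fails for unknown dynamics.

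Random-walk perturbations are due to Devroye et al. (2013), who analyze them for oblivious losses. Against unrestricted adaptive losses, low regret with few switches is impossible (see Altschuler and Talwar, 2018). Our budgets resemble those for corrupted stochastic problems (Lykouris et al., 2018; Amir et al., 2020), except that our uncorrupted sequence is itself adversarial. Negative regret is used to cancel a bias by Agarwal et al. (2017), and costly information is the source of $T^{2/3}$ rates in partial monitoring (Cesa-Bianchi et al., 2006).

## 2 Preliminaries

### 2.1 Linear control background

Let $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$ and $d=d_x+d_u$. Write $z_t=(x_t,u_t)$ and $\Theta_\star=(A_\star\ B_\star)$. We take $T\ge2$ and $x_1=0$, and set all sequences to zero for $t\le0$.

**Definition (Strong stability; Cohen et al., 2018).** A matrix is $(\kappa,\gamma)$-strongly stable if it equals $QA'Q^{-1}$ with $\|A'\|\le1-\gamma$ and $\|Q\|\|Q^{-1}\|\le\kappa$. The class $\Pi_{\rm lin}$ consists of all $K$ such that $\|K\|\le\kappa$ and $A_\star+B_\star K$ is $(\kappa,\gamma)$-strongly stable.

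### 2.2 Problem setup

In round $t$ the learner sees $x_t$, draws fresh random coins $\xi_t$, plays $u_t$, and then sees $c_t$. Let $z_t^K$ be the trajectory of the policy $u=Kx$ under the same noise. The regret is
$$\mathrm{regret}_T=\sum_{t=1}^Tc_t(z_t)-\inf_{K\in\Pi_{\rm lin}}\sum_{t=1}^Tc_t(z_t^K).$$
As in the works above, the comparator is evaluated on the realized cost functions.

The randomness of the environment is described by a filtration $\mathcal E_1\subseteq\dots\subseteq\mathcal E_{T+1}=\mathcal E$, independent of the coins. Let $\mathcal F_t=\sigma(\mathcal E_t,\xi_1,\dots,\xi_t)$. We assume the following, with known constants.

- **Stable system.** $A_\star$ is $(\kappa,\gamma)$-strongly stable and $\|B_\star\|\le R_B$.
- **Martingale noise.** $w_t$ is $\mathcal E_{t+1}$-measurable, $\|w_t\|\le W$, $\mathbb E[w_t\mid\mathcal E_t]=0$ and $\mathbb E[w_tw_t^\top\mid\mathcal E_t]\succeq\sigma^2I$, where $0<\sigma\le1$. Appendix B treats Gaussian noise.
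- **Adaptive convex costs.** $c_t$ is $\mathcal F_t$-measurable. It belongs to the class $\mathcal C$ of convex functions with $c(0)=0$ whose subgradients at $z$ have norm at most $1+\|z\|$.

Up to normalization, $\mathcal C$ contains all convex Lipschitz costs and all convex quadratics. The adversary may know the system and every coin drawn so far.

**Definition (Influence).** A *reference sequence* is any $\mathcal E$-measurable sequence $c_1^0,\dots,c_T^0\in\mathcal C$. The influence in round $t$ is
$$\rho_t=\sup_z\frac{|c_t(z)-c_t^0(z)|}{1+\|z\|^2}.$$
The *influence profile* $\widehat\Phi(m)$ is the sum of the $m$ largest values among $\rho_1,\dots,\rho_T$. A *budget* is a concave nondecreasing function $\Phi$ with $\Phi(0)=0$ and $\Phi(1)\le1$. An adversary is *$\Phi$-bounded* if $\widehat\Phi\le\Phi$ almost surely for some reference sequence.

Taking $c_t^0=0$ shows that every adversary is $\Phi$-bounded for $\Phi(m)=m$.

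We write $X\lesssim Y$, or $X\le\tilde O(Y)$, if $X\le pY$ for a fixed polynomial $p$ in $\kappa,\gamma^{-1},R_B,W,\sigma^{-1},d$ and $\log(T/\delta)$. We do not optimize these polynomials.

### 2.3 Disturbance Action Policies

We use the parameterization of Agarwal et al. (2019). Let $H=\lceil2\gamma^{-1}\log T\rceil$ and
$$\mathcal M=\big\{M=(M^{[1]},\dots,M^{[H]}):\ \|M\|_F\le\kappa^2\sqrt{d/\gamma}\big\}.$$
A controller $K\in\Pi_{\rm lin}$ is represented by $M_K\in\mathcal M$, where $M_K^{[h]}=K(A_\star+B_\star K)^{h-1}$.

Given a model $(\hat A\ \hat B)$ and a disturbance sequence $v$, define
$$u_t(M;v)=\sum_{h=1}^HM^{[h]}v_{t-h},\qquad x_t(M;v)=\sum_{i=1}^H\hat A^{i-1}\big(\hat Bu_{t-i}(M;v)+v_{t-i}\big).$$
With $\mathbf v_t=(v_{t-1},\dots,v_{t-2H})$, we can write $(x_t(M;v),u_t(M;v))=P(M)\mathbf v_t$. The matrix $P(M)$ is affine in $M$.

OGD denotes projected online subgradient descent on $\mathcal M$, started at $0$ with step size $T^{-1/2}$. On any sequence of at most $T$ convex losses with Lipschitz constants $\lesssim1$, its regret and its total movement are $\lesssim\sqrt T$ (Zinkevich, 2003).

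## 3 Algorithm and Main Results

The algorithm uses two constants $1\le G,G'\lesssim1$, which are fixed in Lemmas 4 and 7. Consider all pairs $(a,m)$ with $a\in\{1,\frac12,\frac14,\dots\}$, $m\in\{1,2,4,\dots\}\cap[T]$ and
$$R(a,m):=\frac{T}{a\sqrt m}\le2T^{2/3}.$$
List these $O(\log^2T)$ pairs in nondecreasing order of $R(a,m)$.

---

**Algorithm 1.** Run epochs until round $T$. Each epoch takes the first pair $(a,m)$ not yet discarded, and sets
$$R=R(a,m),\qquad\Lambda=\frac{4GT}{am},\qquad L=\Big\lceil\frac{am}R\Big\rceil.$$

**1. Excite.** For $\lceil R\rceil$ rounds, play $u_t$ uniformly from $\{\pm1\}^{d_u}$. Let $\tau$ be the next round.

**2. Fit.** Set $V=I+\sum_{s<\tau}z_sz_s^\top$ and $\hat\Theta=\big(\sum_{s<\tau}x_{s+1}z_s^\top\big)V^{-1}$. For the rest of the epoch:

- $P$ is the map of Section 2.3 for the model $\hat\Theta$.
- For every $s\ge1$, $\hat w_s$ is the projection of $x_{s+1}-\hat\Theta z_s$ onto the ball of radius $W+1$.
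- $f_t(M)=c_t(P(M)\hat{\mathbf w}_t)$, and *playing $M_t$* means playing $u_t(M_t;\hat w)$.
- $\beta_1(M),\dots,\beta_N(M)$ are the entries of $V^{-1/2}P(M)$ and their negatives, and $b=\max_k\beta_k$.

**3. Probe.** Start a copy of OGD with iterates $\bar M_t$. Alternate between blocks of $L$ *on-rounds* and blocks of $L$ *off-rounds*, starting with on-rounds.

- In the $j$-th on-round $t_j$, draw $g_j\sim\mathcal N(0,I_N)$. Let $(k_j,M_j')$ minimize, to accuracy $1/m$ over $[N]\times\mathcal M$,
$$J_j(k,M)=\sum_{i<j}\ell_i(k,M)+\frac{\sqrt m}2\|M\|_F^2+\sum_{i\le j}g_i(k),\tag{2}$$
where $\ell_i(k,M)=f_{t_i}(M)-\Lambda\beta_k(M)$. Play $M_{t_j}=(1-a)\bar M_{t_j}+aM_j'$, and give OGD the loss $(1-a)(f_{t_j}-\Lambda\beta_{k_j})$.
- In the off-round $t=t_j+L$, play $M_t=\bar M_t$, and give OGD the loss $f_t+(1-a)\Lambda\beta_{k_j}$.

After each probing round $t$, apply the first rule whose condition holds.

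- (R1) If $k_j$ has changed more than $G'R/a$ times, discard $(a,m)$ and start a new epoch.
- (R2) If $\sum_{s=\tau}^t\|z_s\|_{V^{-1}}^2\ge1$, start a new epoch.
- (R3) If $m$ on-rounds have been played, go to step 4.

**4. Commit.** In all remaining rounds, play the iterates of a fresh copy of OGD run on the losses $f_t+Gb$.

---

Each round solves at most $N=4Hdd_x$ convex programs. Given value and subgradient oracles for the costs, the algorithm therefore runs in polynomial time.

**Theorem 1 (Upper bound).** *Fix $\delta\in(0,1)$, any adversary and any reference sequence. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{regret}_T\le\mathrm{poly}\big(\kappa,\gamma^{-1},R_B,W,\sigma^{-1},d,\log(T/\delta)\big)\cdot\Psi_T(\widehat\Phi).$$

**Theorem 2 (Lower bound).** *Let $d_x=3$, $d_u=1$, $\kappa=1$, $\gamma=1/4$ and $R_B=2$, and let the noise be i.i.d. standard Gaussian. For every $T\ge2$, every budget $\Phi$ and every learner, there are a system and a $\Phi$-bounded adversary such that*
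$$\mathbb E[\mathrm{regret}_T]\ge c\,\Psi_T(\Phi)/\sqrt{\log T},$$
*where $c>0$ is an absolute constant. The learner may know $\Phi$, and $c_t$ depends only on $u_1,\dots,u_{t-1}$.*

**Corollary 3.** *In the setting of Theorem 2, the following hold up to logarithmic factors.*

1. *The minimax expected regret against $\Phi$-bounded adversaries is $\Psi_T(\Phi)$, with the special cases listed in Section 1.*
2. *Regret $\sqrt T$ is attainable if and only if $\Phi(T)$ is at most $\sqrt T$.*
3. *Against costs that are functions of the past noise alone, Algorithm 1 has regret $\sqrt T$, while every deterministic learner has worst-case regret at least $T^{2/3}$.*

*Proof.* The formula in the first claim follows from the two theorems and Appendix B. For $\Phi(m)=\rho m$, put $n=a^2m\le T$. The objective in (1) becomes $T/\sqrt n+\rho n/a$. Its minimum is attained, up to constants, at $a=1$ and $n\approx\min\{T,(T/\rho)^{2/3}\}$. For $\Phi(m)=\min\{m,C\}$, the value is the smaller of the fully adaptive value and $\min_{a\le1}\{\sqrt T/a+aC\}$.

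For the second claim, note that $\Psi_T(\Phi)\le\sqrt T+\Phi(T)$. Conversely, if $\Psi_T(\Phi)\le r\sqrt T$, the minimizer in (1) has $am\ge a^2m\ge T/r^2$. Concavity then gives $r\sqrt T\ge a\Phi(m)\ge\Phi(T)/r^2$.

For the third claim, apply Theorem 2 with $\Phi(m)=m$. On a given system, a deterministic learner's controls are functions of the past noise, and hence so are the adversary's costs. Costs of this kind are their own reference sequence, so Theorem 1 applies to them with $\widehat\Phi=0$. ∎

### 3.1 Key idea: paying for model error in advance

The fitted model misjudges the cost of a policy $M$ by about $Gb(M)$ per round. The commit phase therefore has regret $\tilde O(\sqrt T)+2GT\,b(M)$ against $M$, and the width $b(M)$ may be large.

The probing phase rewards width at rate $\Lambda$, with weight $a$, for $m$ rounds. This earns negative regret $a\Lambda m\,b(M)=4GT\,b(M)$ against every $M$ at once. In return the learner pays $\Lambda\sum_tb(M_t)$ for its own widths. Rule (R2) keeps this payment at about $\Lambda\sqrt m$, which is the first term of (1). The adversary can force about $\widehat\Phi(m)$ extra switches, each of size $a$, which gives the second term.

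### 3.2 Additional challenges

*Exploring at a small amplitude.* When $a<1$, the adversary could steer $\bar M_t$ so that it cancels the probe $aM'_j$ and nothing is learned. We prevent this by giving the bonus to OGD as well. The off-rounds replay the bonus with the opposite sign, so it nearly sums to zero for any fixed comparator.

*Unknown influence.* The learner never sees $c^0_t$, so it cannot measure $\rho_t$. Instead, rule (R1) stops an epoch as soon as its switches have cost $\tilde O(R)$.

## 4 Analysis

### 4.1 From control to online optimization

Fix an epoch. For rounds $t\ge\tau$ in it, define
$$S_t=1+\sum_{s=\tau+1}^t\|M_s-M_{s-1}\|_F,\qquad\Gamma_t=\sum_{s=\tau}^t\|z_s\|_{V^{-1}},$$
$$q_t(M)=f_t(M_t)-f_t(M)+Gb(M_t)+Gb(M),\qquad f_t^0(M)=c_t^0(P(M)\mathbf w_t).$$
The function $f_t^0$ uses the true noise and the reference cost. It does not depend on the coins drawn from round $\tau$ onward.

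The controls are bounded by construction. By stability there is a deterministic $D\lesssim1$ with $\|z_t\|,\|z_t^K\|\le D$ for all $t$ and all $K\in\Pi_{\rm lin}$. In particular, each round contributes $\lesssim1$ to the regret.

**Lemma 4 (Model error).** *There are $G,T_0\lesssim1$ such that, if $T\ge T_0$, the following hold with probability at least $1-\delta/2$ for every epoch and every round $t\ge\tau$ in it.*

1. *On $\mathcal M$, the function $f_t$ is convex, $G$-Lipschitz and bounded by $G$. Each $\beta_k$ is affine, $(G/\sqrt R)$-Lipschitz and bounded by $G/\sqrt R$.*
2. *$\sum_{s=\tau}^t[c_s(z_s)-c_s(z_s^K)]\le\sum_{s=\tau}^tq_s(M_K)+GS_t$ for all $K\in\Pi_{\rm lin}$.*
3. *$\sum_{s=\tau}^tb(M_s)\le G(\Gamma_t+S_t/\sqrt R)$.*
4. *$\sum_{s=\tau}^t\big(\sup_{\mathcal M}|f_s-f_s^0|-G\rho_s\big)_+\le G(1+\Gamma_t)$.*

The proof is in Appendix A. It applies to any adapted rule for choosing $M_t\in\mathcal M$ and ending epochs, so using $G$ in the algorithm is not circular.

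### 4.2 Few switches under adaptive perturbations

Let $\mathcal G_0\subseteq\dots\subseteq\mathcal G_m$ be a filtration, with $m\le T$. Suppose that $g_j\sim\mathcal N(0,I_N)$ is $\mathcal G_j$-measurable and independent of $\mathcal G_{j-1}$. Let $\ell_j,\ell_j^0$ be continuous functions on $[N]\times\mathcal M$, where $\ell_j$ is $\mathcal G_j$-measurable and $\ell_j^0$ is $\mathcal G_0$-measurable. Let $y_j=(k_j,M_j')$ be a $\mathcal G_j$-measurable minimizer of (2) to accuracy $1/m$. Let $\nu_n$ count the indices $2\le j\le n$ with $k_j\ne k_{j-1}$.

**Lemma 5 (Robust leader).** *Fix $C\ge0$ and $L_0\lesssim1$. With probability at least $1-\delta/(2T)$, the following hold for every $n\le m$ such that $\ell_1,\dots,\ell_n$ are bounded by $L_0$ and are convex and $L_0$-Lipschitz in $M$.*

1. *Both $\max_y\sum_{j\le n}[\ell_j(y_j)-\ell_j(y)]$ and $\sum_{j=2}^n\|M_j'-M_{j-1}'\|_F$ are $\lesssim\sqrt m+\nu_n$.*
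2. *If $\sum_{j\le n}\|\ell_j-\ell_j^0\|_\infty\le C$, then $\nu_n\lesssim\sqrt m+C$.*

The first part follows the argument of Devroye et al. (2013). The second part is what handles adaptivity.

*Proof.* The variables $g_j(k_{j-1})$ are independent standard Gaussians. Hence, with probability at least $1-\delta/(4T)$, for all $n$ and $k$,
$$|g_n(k)|\le g_{\max},\qquad\Big|\sum_{j\le n}g_j(k)\Big|\lesssim\sqrt m,\qquad\Big|\sum_{j=2}^ng_j(k_{j-1})\Big|\lesssim\sqrt m,$$
where $g_{\max}\lesssim1$ is deterministic.

*Part 1.* Since $J_{j-1}(y_j)\ge J_{j-1}(y_{j-1})-1/m$, telescoping gives, for any $y$,
$$\sum_{j=2}^n\big[\ell_{j-1}(y_j)+g_j(k_j)\big]\le J_n(y_n)-J_1(y_1)+1\le J_n(y)+g_{\max}+2.$$
Replacing $g_j(k_j)$ by $g_j(k_{j-1})$ changes the left side by at most $2g_{\max}\nu_n$. Therefore
$$\sum_{j<n}[\ell_j(y_{j+1})-\ell_j(y)]\lesssim\sqrt m+\nu_n.$$

Each $J_j(k,\cdot)$ is $\sqrt m$-strongly convex. Its exact minimizer moves by at most $L_0/\sqrt m$ from one round to the next, and an approximate minimizer lies within $\sqrt{2/m}$ of the exact one. So if $k_{j+1}=k_j$, then both $\|M'_{j+1}-M_j'\|_F$ and $\ell_j(y_j)-\ell_j(y_{j+1})$ are $\lesssim m^{-1/2}$. Otherwise both are $\lesssim1$. Summing proves Part 1.

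*Part 2.* Let $\tilde\ell_j=\ell_j$ if $\sum_{i\le j}\|\ell_i-\ell_i^0\|_\infty\le C$, and let $\tilde\ell_j=\ell_j^0$ otherwise. Then $e_j=\|\tilde\ell_j-\ell_j^0\|_\infty$ always satisfies $\sum_je_j\le C$.

For $0\le i<j\le m$, forecast the value of index $k$ in round $j$ by using reference losses for the rounds after $i$:
$$F_{i,j}(k)=\min_{M\in\mathcal M}\Big\{\sum_{r\le i}\tilde\ell_r(k,M)+\sum_{i<r<j}\ell_r^0(k,M)+\frac{\sqrt m}2\|M\|_F^2\Big\}+\sum_{r\le i}g_r(k).$$
This quantity is $\mathcal G_i$-measurable. Fix $k\ne l$, and set
$$X_{i,j}=F_{i,j}(k)-F_{i,j}(l),\qquad\eta_i=g_i(k)-g_i(l),\qquad\theta=1+2L_0+2g_{\max}.$$
Call round $j$ a *tie* if $|X_{j-1,j}+\eta_j|\le\theta$.

Under the hypotheses of Part 2, for $j\le n$ we have
$$X_{j-1,j}+\eta_j=\min_MJ_j(k,M)-\min_MJ_j(l,M).$$
Each of these minima changes by at most $L_0+g_{\max}$ in one round. Thus a switch from $k_j=k$ to $k_{j+1}=l$ makes $j$ a tie, and it suffices to count ties.

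Let $\psi_r(x)=\Pr(|x+\mathcal N(0,2r)|\le\theta)$. Bounding the Gaussian density and its derivative gives $\psi_r\le\theta/\sqrt r$ and $|\psi_r'|\le\theta/(4r)$. A minimum is $1$-Lipschitz in the supremum norm, so
$$|X_{i,j}-X_{i-1,j}-\eta_i|\le2e_i.$$
Since $\eta_i\sim\mathcal N(0,2)$ is independent of $\mathcal G_{i-1}$, it follows that for $1\le i<j$,
$$\mathbb E[\psi_{j-i}(X_{i,j})\mid\mathcal G_{i-1}]\le\psi_{j-i+1}(X_{i-1,j})+\frac{\theta\,\mathbb E[e_i\mid\mathcal G_{i-1}]}{2(j-i)}.$$
The probability that $j$ is a tie, given $\mathcal G_{j-1}$, is $\psi_1(X_{j-1,j})$. Iterating the last inequality, we get for every $s<j$
$$\Pr(j\text{ is a tie}\mid\mathcal G_s)\le\frac\theta{\sqrt{j-s}}+\frac\theta2\sum_{s<i<j}\frac{\mathbb E[e_i\mid\mathcal G_s]}{j-i}.$$
Summing over $j$, the conditional expected number of ties after round $s$ is at most
$$\mu=2\theta\sqrt m+\theta C(1+\log m).$$

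This holds for every $s$, and hence at every stopping time. By Markov's inequality, each further group of $\lceil2\mu\rceil$ ties occurs with conditional probability at most $1/2$. So $r\lceil2\mu\rceil$ ties occur with probability at most $2^{-r}$. Take $r=\lceil\log_2(4TN^2/\delta)\rceil$ and a union bound over $k,l$. ∎

We apply Lemma 5 once per epoch. Let $\mathcal G_0$ be generated by $\mathcal E$ and the coins before round $\tau$, and let $\mathcal G_j$ add the coins up to round $t_j$. Set
$$\ell_j^0(k,\cdot)=f_{t_j}^0-\Lambda\beta_k,\qquad L_0=13G^2,\qquad C=G\Big(\frac Ra+1+\sqrt{2m(1+D^2)}\Big).$$
If probing stops early, extend the process with $\ell_j=\ell_j^0$ and fresh Gaussians.

The *good event* is that Lemma 4 holds and that Lemma 5 holds in every epoch. For $T\ge T_0$ it has probability at least $1-\delta$.

From $T/R\le\sqrt m\le\sqrt T\le R\le2T^{2/3}$ we obtain
$$\Lambda\sqrt m=4GR,\qquad4G\le\Lambda\le12G\sqrt R,\qquad\Lambda L\le\frac{4GT}R+\Lambda\lesssim R.\tag{3}$$
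By Lemma 4(1), on the good event the losses $\ell_j$ meet the conditions of Lemma 5, and all OGD losses have Lipschitz constants $\lesssim1$. Probing lasts at most $2m$ rounds, so (R2) and Cauchy–Schwarz give
$$\Gamma_t\le\sqrt{2m(1+D^2)}\quad\text{in every probing round }t.\tag{4}$$

### 4.3 The probing phase

**Lemma 6 (Negative regret).** *On the good event, suppose that a probing phase ends in round $t$ after $n$ on-rounds. Then $S_t\lesssim R$, and for every $M\in\mathcal M$,*
$$\sum_{s=\tau}^tq_s(M)\le\tilde O(R)-2GT\,\frac nm\,b(M).$$

*Proof.* By (R1), $a\nu_n\le G'R+1$. The movement of $M_s$ has three sources:

- OGD contributes $\lesssim\sqrt T$.
- The leader contributes $\lesssim a(\sqrt m+\nu_n)$, by Lemma 5(1).
- There are at most $2m/L\le2R/a$ block boundaries, and each contributes $\lesssim a$.

Hence $S_t\lesssim R$.

Choose $k$ with $\beta_k(M)=b(M)$. Take the regret bound of OGD against $M$, and add $a$ times the regret bound of Lemma 5(1) against $(k,M)$. The error terms total $\tilde O(R)$.

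On the learner's side, the on-round $s=t_j$ contributes
$$(1-a)f_s(\bar M_s)+af_s(M_j')-\Lambda\beta_{k_j}(M_s)\ \ge\ f_s(M_s)-\Lambda b(M_s),$$
because $f_s$ is convex and $\beta_{k_j}$ is affine. The off-round $s=t_j+L$ contributes $f_s(M_s)+(1-a)\Lambda\beta_{k_j}(M_s)$. This has the same lower bound, because $|\beta_{k_j}|\le b$.

On the comparator's side, each $f_s(M)$ has total weight one, and the leader's bonus contributes $-a\Lambda n\,b(M)$. The bonuses given to OGD in rounds $t_j$ and $t_j+L$ cancel. At most $L$ of them are unpaired, and these total $\lesssim\Lambda L\lesssim R$ by (3). Since $a\Lambda=4GT/m$, we conclude that
$$\sum_{s=\tau}^t[f_s(M_s)-f_s(M)]\le\Lambda\sum_{s=\tau}^tb(M_s)-4GT\frac nm\,b(M)+\tilde O(R).$$

By Lemma 4(3), (3) and (4),
$$(\Lambda+G)\sum_{s=\tau}^tb(M_s)\lesssim\Lambda\sqrt m+\Lambda S_t/\sqrt R\lesssim R.$$
Finally, the phase has at most $2n$ rounds. The terms $Gb(M)$ in $q_s(M)$ therefore total at most $2Gn\,b(M)\le2GT(n/m)\,b(M)$. ∎

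**Lemma 7 (A suitable pair survives).** *There is a choice of $G'\lesssim1$ such that, on the good event, no pair with $a\widehat\Phi(m)\le R(a,m)$ is discarded.*

*Proof.* Consider an epoch that uses such a pair. It has at most $m$ on-rounds, so Lemma 4(4) and (4) give
$$\sum_j\|\ell_j-\ell_j^0\|_\infty\le G\widehat\Phi(m)+G(1+\Gamma_t)\le C.$$
Lemma 5(2) yields $\nu_n\lesssim\sqrt m+C\lesssim R/a$. The polynomial in this bound does not involve $G'$. Take $G'\ge1$ to be at least that polynomial. ∎

### 4.4 Proof of Theorem 1

The list of pairs is never exhausted. Indeed, let $m_0$ be the largest power of two not exceeding $T^{2/3}$. The pair $(1,m_0)$ is on the list, and it cannot trigger (R1) because $m_0\le R(1,m_0)$.

If $T<T_0$, the regret is $\lesssim T_0\lesssim1$. Assume now that $T\ge T_0$ and that the good event holds. Write $\Psi=\Psi_T(\widehat\Phi)$.

*Every epoch has $R\le3\Psi$.* Let $(a_\star,m_\star)$ attain the minimum in (1). Round $m_\star$ down to a power of two $m$. Round $T/(\Psi\sqrt{m_\star})$, which is at most $a_\star$, down to a power of two $a$. Then
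$$a\widehat\Phi(m)\le\Psi\le R(a,m)\le3\Psi.$$
If $(a,m)$ is on the list, Lemma 7 shows that the algorithm never passes it. If it is not on the list, every listed pair has a smaller value of $R$.

*Every epoch has regret $\lesssim R$.* Fix $K\in\Pi_{\rm lin}$. Excitation costs $\lesssim R$. If the epoch does not commit, the claim follows from Lemma 4(2) and Lemma 6. If it commits, then $n=m$. The commit rounds add $\lesssim\sqrt T$ to $S_t$, and the OGD bound gives
$$\sum_{s\text{ in the commit phase}}q_s(M_K)\le\tilde O(\sqrt T)+2GT\,b(M_K).$$
The negative term of Lemma 6 cancels the last term, and Lemma 4(2) again gives the claim.

*There are $\lesssim1$ epochs.* Rule (R1) applies $O(\log^2T)$ times. For $X\succeq0$ we have $\det(V+X)\ge(1+\mathrm{Tr}(V^{-1}X))\det V$. So each use of (R2) at least doubles $\det V$, which lies between $1$ and $(1+TD^2)^d$.

Summing over the epochs proves the theorem. ∎

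## 5 Lower Bound

We now prove Theorem 2. For an unknown sign $\chi\in\{\pm1\}$ and a known $\varepsilon\in[0,1/8]$, consider the system
$$x_{t+1}^{(1)}=\tfrac12x_t^{(2)}+\chi\varepsilon u_t+w_t^{(1)},\qquad x_{t+1}^{(2)}=w_t^{(2)},\qquad x_{t+1}^{(3)}=u_t+w_t^{(3)}.$$
The sequence $\zeta_t=x_t^{(2)}$ is the same under all policies. We compare with the two controllers $u_t=k\zeta_t$, where $k=\pm\frac14$. The open-loop matrix and both closed-loop matrices have norm at most $3/4$, so the stability requirements hold.

**An oblivious bound.** Take $\varepsilon=0$ and
$$c_t(x,u)=s_tu+\tfrac12\max\{u^2,(x^{(2)})^2\},$$
with independent uniform signs $s_t$. The regret is at least
$$\sum_t\big[s_tu_t+\tfrac12(u_t^2-\zeta_t^2)_+\big]+\tfrac14\Big|\sum_ts_t\zeta_t\Big|.$$
Its expectation is at least $\frac14\sqrt{2(T-1)/\pi}$. Some fixed sign sequence therefore forces regret $\Omega(\sqrt T)$ with zero influence.

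Write $\Psi=\Psi_T(\Phi)$. It remains to treat the case $\Psi\ge C_1\sqrt T$, where $C_1$ is a large absolute constant.

**Parameters.** Since $\Psi\le2T$, the integer $n=\lceil4T^2/\Psi^2\rceil$ satisfies $n\le8T^2/\Psi^2\le8T/C_1^2$. For $n\le m\le T$, taking $a=\sqrt{n/m}$ in (1) gives $\Phi(m)\ge\frac\Psi2\sqrt{m/n}$. Using concavity for $m\le n$, we get
$$\Phi(m)\ge\frac\Psi{2n}\min\{m,\sqrt{mn}\}\qquad\text{for all }m\in[T].\tag{5}$$
In particular $\Psi\le2n$. Set
$$U=2\sqrt{\log T},\qquad\lambda=\frac\Psi{16Un},\qquad\varepsilon=\frac\Psi{16UT}.$$
Then $\lambda\le\lambda U\le\frac18$, $\varepsilon\le\frac18$, $\varepsilon^2n\le\frac1{32}$ and $\lambda n=\varepsilon T$.

**The adversary.** Let $[u]_U$ denote $u$ clipped to $[-U,U]$. Define $p_1=0$ and
$$p_{t+1}=\lambda\,[u_t]_U\,\mathbf 1\Big\{\sum_{s<t}u_s^2<n\Big\}.$$
The costs are
$$c_t(x,u)=\underbrace{\tfrac12(x^{(1)})^2+\tfrac12\max\{u^2,(x^{(2)})^2\}}_{c^0(x,u)}+\,p_tx^{(3)}.$$
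They lie in $\mathcal C$, and the rule that generates them does not involve $\chi$.

Relative to the fixed reference cost $c^0$, the influence is $\rho_t=|p_t|/2$. We have $|p_t|\le\lambda U$ and $\sum_tp_t^2\le\lambda^2(n+U^2)\le2\lambda^2U^2n$. By Cauchy–Schwarz and (5),
$$\widehat\Phi(m)\le\lambda U\min\{m,\sqrt{mn}\}\le\Phi(m).$$

**The regret.** All sums below run over $t<T$. Put
$$\omega_t=\tfrac12\zeta_t+w_t^{(1)},\qquad Q=\sum u_t^2,\qquad Z=\sum\zeta_t^2,\qquad X=\sum p_{t+1}\zeta_t.$$
Expand the costs and drop nonnegative terms. The regret against the gain $k$ is then at least
$$\sum\Big[(\chi\varepsilon\omega_t+p_{t+1})(u_t-k\zeta_t)+\tfrac12(u_t^2-\zeta_t^2)_+\Big]-\frac{\varepsilon^2Z}{32}.$$
If $\mathbb EQ=\infty$, this has infinite expectation and we are done. Otherwise $\mathbb E\sum w_t^{(1)}u_t=0$. Also, $\mathbb E|Z-T|$ and $\mathbb E|\sum\omega_t\zeta_t-T/2|$ are both $O(\sqrt T)$. Maximizing over $k=\pm\frac14$ gives
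$$\mathbb E_\chi[\mathrm{regret}_T]\ge\mathbb E_\chi[Y]-\frac{\varepsilon^2T}{32}-O(\varepsilon\sqrt T),$$
where
$$Y=\sum\Big[\tfrac12(u_t^2-\zeta_t^2)_++p_{t+1}u_t-\tfrac\varepsilon2|\zeta_tu_t|\Big]+\tfrac14\Big|\tfrac12\chi\varepsilon T+X\Big|.$$
Note that $p_{t+1}u_t\ge0$ always. We bound $Y$ in two cases.

*If $Q\ge n$, the learner has paid for exploring.* In every round with $\sum_{s<t}u_s^2<n$,
$$p_{t+1}u_t+\tfrac14(u_t^2-\zeta_t^2)_+\ge\lambda u_t^2-\tfrac14(\zeta_t^2-U^2/2)_+.$$
For $|u_t|\le U$ this holds because $p_{t+1}u_t=\lambda u_t^2$. For $|u_t|>U$ it follows from $u_t^2-\zeta_t^2\ge u_t^2/2-(\zeta_t^2-U^2/2)$ and $\lambda\le\frac18$. The values $u_t^2$ in these rounds sum to at least $n$. Moreover, in every round,
$$\tfrac\varepsilon2|\zeta_tu_t|\le\tfrac\varepsilon2\zeta_t^2+\tfrac14(u_t^2-\zeta_t^2)_+.$$
Using $\lambda n=\varepsilon T$, we obtain
$$Y\ge\frac{\varepsilon T}2-\frac\varepsilon2|Z-T|-\frac14\sum(\zeta_t^2-U^2/2)_+.$$
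The last term has expectation at most $\frac12$ in magnitude, since $\Pr(\zeta_t^2>s)\le e^{-s/2}$.

*If $Q<n$, the learner must guess $\chi$.* By Cauchy–Schwarz,
$$Y\ge\frac{\varepsilon T}8\,\mathbf 1\{\chi X\ge0\}-\frac\varepsilon2\sqrt{nZ}.$$

Let $E_\chi=\{Q<n,\ \chi X<0\}$. The two cases together give
$$\mathbb E_\chi[\mathrm{regret}_T]\ge\frac{\varepsilon T}8\big(1-\Pr\nolimits_\chi(E_\chi)\big)-\frac{\varepsilon^2T}{32}-O(\varepsilon\sqrt{nT})-\frac12.\tag{6}$$

**Indistinguishability.** Modify both systems by deleting the term $\chi\varepsilon u_t$ in every round with $\sum_{s\le t}u_s^2\ge n$. This does not change the interaction on $\{Q<n\}$, so it does not change $\Pr_\chi(E_\chi)$.

By the chain rule, the KL divergence between the two modified laws of the coins and trajectory is
$$\mathbb E\sum2\varepsilon^2u_t^2\,\mathbf 1\Big\{\sum_{s\le t}u_s^2<n\Big\}\le2\varepsilon^2n\le\frac1{16}.$$
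The events $E_+$ and $E_-$ are disjoint and are determined by the trajectory. Pinsker's inequality therefore gives $\Pr_+(E_+)+\Pr_-(E_-)\le3/2$.

Choose $\chi$ with $\Pr_\chi(E_\chi)\le3/4$. Recall that $\varepsilon\le\frac18$ and $n\le8T/C_1^2$, and that $\varepsilon T\ge C_1\sqrt T/(16U)$. For $C_1$ large enough, (6) gives
$$\mathbb E_\chi[\mathrm{regret}_T]\ge\frac{\varepsilon T}{64}=\frac{\Psi}{2048\sqrt{\log T}}.\qquad∎$$

## Appendix A: Proof of Lemma 4

The coins are independent of $\mathcal E$, so the noise assumptions also hold conditionally on $\mathcal F_t$. We use three concentration events, each with failure probability at most $\delta/6$. Each claim is proved with $\lesssim$, and $G\ge1$ is then taken to dominate all the resulting polynomials.

**Estimating the model.** We use Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011). Suppose that $z_s$ is $\mathcal F_s$-measurable, and that $\eta_s$ is $\mathcal F_{s+1}$-measurable and conditionally centered and $W$-sub-Gaussian. Let $V_t=I+\sum_{s<t}z_sz_s^\top$. Then, with probability at least $1-\delta'$,
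$$\Big\|\sum_{s<t}\eta_sz_s\Big\|_{V_t^{-1}}^2\le2W^2\log\frac{\sqrt{\det V_t}}{\delta'}\qquad\text{for all }t.$$
Our first event is that this holds for every coordinate of the noise. The error $\Delta=\hat\Theta-\Theta_\star$ satisfies $\Delta V=\sum_{s<\tau}w_sz_s^\top-\Theta_\star$. Hence $\|\Delta V^{1/2}\|\lesssim1$ in every epoch.

Our second event comes from applying Azuma's inequality entrywise. On every interval of $n$ rounds, the sum of $z_sz_s^\top-\mathbb E[z_sz_s^\top\mid\mathcal F_{s-1}]$ has norm $\lesssim\sqrt n$.

In each excitation round of an epoch after its first, $\mathbb E[z_sz_s^\top\mid\mathcal F_{s-1}]\succeq\sigma^2I$. Since $R\ge\sqrt T$, a large enough $T_0\lesssim1$ ensures that
$$V\succeq\tfrac12\sigma^2R\,I,\qquad\|\Delta\|\le\min\{\gamma/(2\kappa),\,1/D\}.$$
Strong stability now gives $\|\hat A^i\|\le\kappa(1-\gamma/2)^i$, and so $\|\hat A^H\|\le\kappa/T$. Thus $P$ is bounded and Lipschitz on $\mathcal M$, with constants $\lesssim1$. Costs in $\mathcal C$ have Lipschitz constants $\lesssim1$ on balls of radius $\lesssim1$. This proves claim 1.

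**Estimating the disturbances.** Since $\|\Delta z_s\|\le1$, the projection defining $\hat w_s$ is inactive. Hence $\hat w_s=w_s-\Delta z_s$, and
$$\|\hat w_s-w_s\|\lesssim\|z_s\|_{V^{-1}}\lesssim R^{-1/2}.$$
Consequently,
$$\sum_{s=\tau}^t\|\hat{\mathbf w}_s-\mathbf w_s\|\lesssim\Gamma_t+R^{-1/2}.\tag{7}$$
Claim 4 follows, because $|f_s(M)-f_s^0(M)|\lesssim\rho_s+\|\hat{\mathbf w}_s-\mathbf w_s\|$.

**The learner's trajectory.** The identity $x_{s+1}=\hat\Theta z_s+\hat w_s$ holds exactly. Unroll it for $H$ steps. For $s\ge\tau+2H$ and $M\in\{M_s,M_{s-2H}\}$, this gives
$$\|z_s-P(M)\hat{\mathbf w}_s\|\lesssim\frac1T+\sum_{i=s-2H+1}^s\|M_i-M_{i-1}\|_F.\tag{8}$$
The right side sums over $s\le t$ to $\lesssim S_t$. Take $M=M_s$, and bound the first $2H$ rounds trivially. We obtain
$$\sum_{s=\tau}^t|c_s(z_s)-f_s(M_s)|\lesssim S_t,\qquad\Gamma_t\lesssim\sum_{s=\tau}^tb(M_s)+S_t.\tag{9}$$

**The comparator's trajectory.** For all $s\ge1$, let $\tilde z_s=(\tilde x_s,\tilde u_s)=P(M_K)\mathbf w_s$. By the definition of $M_K$, we have $\|\tilde u_s-u_s^K\|\lesssim1/T$. By the definition of $P$,
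$$\tilde x_{s+1}=\Theta_\star\tilde z_s+w_s+\Delta\tilde z_s-\hat A^H(\hat B\tilde u_{s-H}+w_{s-H}).$$
The last term has norm $\lesssim1/T$. The term before it satisfies
$$\|\Delta\tilde z_s\|\le\|\Delta V^{1/2}\|\,\|V^{-1/2}P(M_K)\|\,\|\mathbf w_s\|\lesssim b(M_K).$$
Subtract the recursion for $x_s^K$ and use the stability of $A_\star$. This gives $\|\tilde z_s-z_s^K\|\lesssim b(M_K)+1/T$, and therefore
$$|f_s(M_K)-c_s(z_s^K)|\lesssim\|\hat{\mathbf w}_s-\mathbf w_s\|+b(M_K)+1/T.$$
Together with (7) and (9), this proves claim 2 for all $K$ at once.

**Widths are observed.** Let $Y_s=V^{-1/2}P(M_{s-2H})$ if round $s-2H\ge\tau$ belongs to the epoch, and let $Y_s=0$ otherwise. This matrix is $\mathcal F_{s-2H}$-measurable.

The martingale property gives $\mathbb E[\mathbf w_s\mathbf w_s^\top\mid\mathcal F_{s-2H}]\succeq\sigma^2I$ for $s>2H$. Also $\|Y_s\mathbf w_s\|\le W\sqrt{2H}\,\|Y_s\|_F$. Hence
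$$\mathbb E\big[\|Y_s\mathbf w_s\|\mid\mathcal F_{s-2H}\big]\ge\frac{\sigma^2\|Y_s\|_F}{W\sqrt{2H}}.$$

For adapted variables $X_j\in[0,c]$, the process $\exp\big(\sum_{j\le n}(\frac12\mathbb E[X_j\mid\text{past}]-X_j)/c\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta'$,
$$\sum_{j\le n}\mathbb E[X_j\mid\text{past}]\le2\sum_{j\le n}X_j+2c\log(1/\delta')\qquad\text{for all }n.$$
Our third event is that this holds for the variables $\|Y_s\mathbf w_s\|$, in every epoch and every residue class of $s$ modulo $2H$. We apply it conditionally on $\mathcal F_\tau$, with $c=W\sqrt{2H}\max_M\|V^{-1/2}P(M)\|_F$. On the first two events, $c\lesssim R^{-1/2}$.

We have $b(M_{s-2H})\le\|Y_s\|_F$, and the last $2H$ widths are each $\lesssim R^{-1/2}$. Thus
$$\sum_{s=\tau}^tb(M_s)\lesssim\sum_{s=\tau+2H}^t\|Y_s\mathbf w_s\|+R^{-1/2}.$$
Finally,
$$\|Y_s\mathbf w_s\|\le\|z_s\|_{V^{-1}}+\|V^{-1/2}\|\,\|z_s-P(M_{s-2H})\hat{\mathbf w}_s\|+\|Y_s\|\,\|\hat{\mathbf w}_s-\mathbf w_s\|.$$
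By (7) and (8), the right side sums to $\lesssim\Gamma_t+S_t/\sqrt R$. This proves claim 3. ∎

## Appendix B: Extensions

**Gaussian noise and expected regret.** Suppose that the $w_t$ are i.i.d. $\mathcal N(0,\sigma_0^2I)$. Take $W=O(\sigma_0\sqrt{d\log(T/\delta)})$ large enough, and replace $w_t$ by $w_t\mathbf 1\{\|w_t\|\le W\}$. The truncated noise is centered and has covariance at least $\frac12\sigma_0^2I$. Keep the original costs until the first truncation, and use zero costs afterward.

The two interactions coincide with probability at least $1-\delta$, so Theorem 1 holds for Gaussian noise with probability at least $1-2\delta$. The controls are always bounded, so the regret has second moment $\lesssim T^2$. Taking $\delta=T^{-2}$ gives $\mathbb E[\mathrm{regret}_T]\lesssim\Psi_T(\Phi)$ against every $\Phi$-bounded adversary.

**Globally Lipschitz costs.** Theorem 2 allows unbounded controls and uses costs of quadratic growth, a class that Cassel et al. (2022b) also cover. The growth rules out very large impulses. Under globally Lipschitz costs, an impulse of size $\sqrt T$ would cost only $O(\sqrt T)$ and would reveal a column of $B_\star$ to accuracy $O(T^{-1/2})$.

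For learners with $|u_t|\le U_0$, the lower bound also holds with $1$-Lipschitz costs. Take $D_0=O(U_0+\sqrt{\log T})$ large enough. In each construction of Section 5, replace the fixed quadratic-growth part $c^0$ of the cost by
$$z\mapsto\inf_y\{c^0(y)+D_0\|z-y\|\}.$$
This function is convex and $D_0$-Lipschitz. It lies between $0$ and $c^0$, and it equals $c^0$ on the ball of radius $D_0$. The comparators' costs do not increase. By Gaussian tail bounds, the learner's expected cost decreases by at most an arbitrarily small absolute constant.

Dividing all costs by $D_0+1$ makes them $1$-Lipschitz and does not increase the influence. The lower bound thus loses only a factor $O(U_0+\sqrt{\log T})$. This factor is polylogarithmic for learners with polylogarithmically bounded controls, which include Algorithm 1 and the algorithm of Cassel et al. (2022b).
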